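\documentclass{article}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\uX}{\underline{X}}
\newcommand{\oX}{\overline{X}}

\begin{document}
\title{Conditions for exact and exponentially accurate Nash equilibria in ergodic games\\ of two-sided singular control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ players pushes a linear diffusion up and down at proportional prices, and pays a long-run average cost that depends on an empirical mean of the other players. Christensen, Mordecki and Oli\'u proved, in two special situations, that an equilibrium point of the mean-field game yields an approximate Nash equilibrium. We prove this for all continuous costs satisfying certain growth conditions, and against all deviations. We then show that, for a monotone market statistic, the error can be made exponentially small or zero by letting the players respond to each other's noise. Near a stable equilibrium point there are $Ke^{-\kappa N}$-Nash equilibria, uniformly over long horizons, if the game has strategic complementarities, or if it has affine drift, constant volatility and a convex cost. With complementarities, a bounded statistic, unique optimal barriers and a unique equilibrium point, exact equilibria of this uniform kind exist for every $N$, and all of them converge to that point. For the original limsup criterion, exact equilibria near an equilibrium point exist for all large $N$ without stability, complementarity or convexity, under a first-order non-degeneracy condition and a further growth bound. We also solve the one-player problem for coercive costs of arbitrary shape, and find mean-field equilibria that are not of reflecting type.
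\end{abstract}

\section{Introduction}
Mean-field games, introduced by \citet{HMC} and \citet{LL}, replace the many opponents of a player by a deterministic aggregate, called here \emph{the market}. The usual justification is that the resulting equilibrium is an $\epsilon_N$-Nash equilibrium of the $N$-player game. The subject of this paper is how small $\epsilon_N$ can be made.

We work in the model of \citet{CMO}. A player controls a diffusion by two monotone processes and has an ergodic criterion with running cost $c(x,y)$. Here $x$ is the player's state and $y$ is the population mean of a statistic $f$. Building on \citet{Alvarez}, those authors characterize the \emph{equilibrium points}, the pairs $a<b$ such that reflection in $[a,b]$ is a mean-field equilibrium. Their Theorem 5.2 shows that this reflection is approximately Nash in two cases. In the first, $c$ is convex in $y$ and only reflecting deviations are allowed. In the second, $c(x,y)=|x-y|$ and $f(x)=x$, and the proof gives $\epsilon_N\le 2(b-a)/\sqrt{N-1}$.

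Approximation theorems for related singular control games are due to \citet{CDF}, \citet{DFT}, \citet{CF} and \citet{Oliu}. In other models the known rates include $N^{-1/2}$ for ergodic games on finite state spaces \citep{CZ} and $N^{-1}$ for linear-quadratic games \citep{HY}. \citet{TZ} construct exact open-loop ergodic equilibria and prove their convergence, for regular controls, affine dynamics and smooth displacement monotone costs.

Our main result is Theorem \ref{T:main}. It assumes throughout the growth conditions in Assumption \ref{A:main}, and it allows every adapted deviation. Its first part removes both restrictions of \citet{CMO}. In the other parts $f$ is non-decreasing, and the players depart slightly from fixed barriers in a way that depends on all the noises.
\begin{itemize}
\item Near a stable equilibrium point the error can be reduced to $Ke^{-\kappa N}$. This holds for general diffusions under strategic complementarity, and for affine drift and constant volatility if $c$ is convex in $x$. The cost need not be smooth, and the bound holds for the average regret over every long horizon.
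\item With complementarity, bounded $f$, unique optimal barriers and a unique equilibrium point, the error is zero in the same sense, for every $N$. All such equilibria converge to the equilibrium point.
\item For the limsup criterion of \citet{CMO}, the error is zero for all large $N$ without stability or structural conditions. We need unique optimal barriers, a non-degenerate first-order interaction and a growth bound. The last two always hold for $c(x,y)=|x-y|$ and $f(x)=x$.
\end{itemize}
All these equilibria are open-loop. Nobody reacts to a deviation, so threats like those in \citet{CR} are not available.

Several ingredients are borrowed. Monotone iteration of best responses and iterated dominance go back to \citet{Topkis} and \citet{MR}. Lattice methods were brought to singular control games by \citet{DF} and to mean-field games by \citet{DFFN}. Rounding the noise to obtain a finite-dimensional fixed point problem is in the spirit of \citet{CDL}. The last part of the theorem uses an observation from Example 5.3 of \citet{TZ}: under a limsup criterion the players may take turns at optimizing, provided that the one who optimizes pays the most. What we add is a way to arrange this with a vanishing perturbation of the equilibrium point.

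The proofs require the one-player problem for costs of arbitrary shape, whereas \citet{Alvarez}, \citet{KXYZ} and \citet{CMO} impose unimodality conditions. \citet{Saarinen} has removed them in a one-sided problem without running cost. We treat the two-sided problem, and find that Theorem 2.10 of \citet{CMO} needs an additional hypothesis when the volatility grows superlinearly. We also address equilibria beyond reflecting controls, a question left aside in that paper. For relaxed stationary equilibria in a general setting, see \citet{CS}.

Section \ref{S:control} deals with the control problem. Section \ref{S:MFG} treats the mean-field game and defines stability. Section \ref{S:examples} gives examples, and Section \ref{S:nash} states and proves the main theorem. The letter $K$ denotes constants that may change from line to line.

\section{Control problem}\label{S:control}
\subsection{Diffusion}
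Let $\mu$ and $\sigma>0$ be locally Lipschitz on $\R$, let $q_u,q_d>0$, and let $W$ be a Brownian motion for a filtration satisfying the usual conditions. The scale density, the speed density and the generator are
\[
S'(x)=\exp\Big(-\int_0^x\frac{2\mu}{\sigma^2}\Big),\qquad m'=\frac{2}{\sigma^2S'},\qquad
\cL u=\frac{\sigma^2}2u''+\mu u'=\frac{(u'/S')'}{m'}.
\]
Note that $(1/S')'=\mu m'$.

\begin{definition}
The class $\mathcal A$ of \emph{admissible controls} consists of the pairs $(U,D)$ of adapted, right-continuous, non-decreasing processes, with $U_{0-}=D_{0-}=0$ and $\E(U_T+D_T)<\infty$ for all $T$, for which the solution of
\[
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t+dU_t-dD_t,\qquad X_{0-}=x,
\]
does not explode. We call $X$, together with its control, a \emph{controlled path}.
\end{definition}

For a continuous running cost $k$ that is bounded below, put
\[
Q_T(X)=q_uU_T+q_dD_T,\qquad J^k_T(X)=\E\Big(\int_0^Tk(X_t)dt+Q_T(X)\Big).
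\]
The ergodic value is $G(x)=\inf_X\limsup_{T\to\infty}J_T^k(X)/T$.

We allow barriers to be absent. Let $\cI$ be the set of pairs $-\infty\le a<b\le\infty$ with $m(a,b)<\infty$, where an infinite endpoint is permitted only if $S$ is infinite there. Put $p_u=q_u/S'$ and $p_d=q_d/S'$, with $p_u(-\infty)=p_d(\infty)=0$, and
\[
C_k(a,b)=\frac{p_u(a)+p_d(b)+\int_a^bk\,dm}{m(a,b)},\qquad \lambda(k)=\inf_{\cI}C_k.
\]
A minimizer of $C_k$ is called an \emph{optimal pair}. We write $X^{a,b}$ for the diffusion reflected at the finite endpoints, after an initial jump to the nearest point of the interval. We write $\nu_{a,b}$ for the normalized restriction of $m$ to $(a,b)$.

The following facts are classical \citep{Alvarez,BS}. For a finite pair, $X^{a,b}$ is reversible with respect to $\nu_{a,b}$, and its law converges to $\nu_{a,b}$ in total variation. The function with $u'(x)=S'(x)\big(\int_a^x(C_k(a,b)-k)dm-p_u(a)\big)$ satisfies
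\begin{equation}\label{E:poisson}
\cL u=C_k(a,b)-k,\qquad u'(a)=-q_u,\qquad u'(b)=q_d.
\end{equation}
It\^o's formula therefore gives, uniformly over bounded initial values,
\begin{equation}\label{E:reflect}
J^k_T(X^{a,b})=C_k(a,b)T+O(1).
\end{equation}
For every pair in $\cI$ we still have $J^k_T(X^{a,b})/T\to C_k(a,b)$, by the renewal reward theorem. Indeed, the mean duration and the mean cost of a round trip between two points $x<x'$ equal $S(x')-S(x)$ times the denominator and the numerator of $C_k(a,b)$, respectively.

\begin{definition}\label{D:confining}
A continuous function $k$ is \emph{confining} if
\begin{equation}\label{E:limits}
\lim_{|x|\to\infty}k(x)=\lim_{x\to\infty}(k+q_d\mu)(x)=\lim_{x\to-\infty}(k-q_u\mu)(x)=\infty
\end{equation}
and
\begin{equation}\label{E:integral}
\int_0^\infty\frac{k}{\sigma^2}\,dx=\int_{-\infty}^0\frac k{\sigma^2}\,dx=\infty.
\end{equation}
\end{definition}

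\subsection{Optimality within $\mathcal A$}
\begin{lemma}\label{L:compact}
Let $\gamma<\liminf_{|x|\to\infty}k(x)$. Let $p_u^j,p_d^j\ge0$ be functions that coincide with $p_u,p_d$ on each compact subset of $\R$ for large $j$. Suppose that $a_j\le b_j$ and
\[
p^j_u(a_j)+p^j_d(b_j)+\int_{a_j}^{b_j}(k\wedge j-\gamma)dm<0.
\]
Then a subsequence of $(a_j,b_j)$ converges in $[-\infty,\infty]^2$ to a pair $a<b$ with $\int_a^b(1+|k|)dm<\infty$.
\end{lemma}
\begin{proof}
Take a convergent subsequence. For $j>\gamma$ the intervals meet the compact set $\{k\le\gamma\}$. If $a=b$, this point is therefore finite, and the left-hand side tends to $p_u(a)+p_d(a)>0$. Hence $a<b$. Fatou's lemma gives $\int_a^b(k-\gamma)dm\le0$, and $1+|k|\le K(k-\gamma)$ outside a compact set.
\end{proof}

In particular, dominated convergence applies to the integrals of $1$, $k$ and $k\wedge j$ over $(a_j,b_j)$ along this subsequence.

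\begin{theorem}[Verification]\label{T:verification}
Let $k$ be continuous, $\lambda\le\lambda(k)$ and $\lambda<\liminf_{|x|\to\infty}k(x)$. Then
\[
J^k_T(X)\ge\lambda T-o(T)\qquad\text{as }T\to\infty,
\]
uniformly over all filtrations and all controlled paths whose initial value, possibly random, lies in a given compact set.
\end{theorem}
\begin{proof}
Fix $\gamma<\lambda$. Define $p_d^j(x)=p_d(x)\min\{1,(j+1-x)^+\}$ if $S(\infty)=\infty$, and $p_d^j=p_d\wedge j$ otherwise. Define $p_u^j$ symmetrically, according to the value of $S(-\infty)$. These functions are locally Lipschitz, and
\begin{equation}\label{E:tails}
\int_0^\infty p_d^jS'dx+\int_{-\infty}^0p_u^jS'dx<\infty.
\end{equation}
We claim that, for some $j$,
\begin{equation}\label{E:claim}
p_u^j(a)+p_d^j(b)+\int_a^b(k-\gamma)dm\ge0\qquad\text{for all real }a\le b.
\end{equation}

Suppose not. Choose violating pairs $(a_j,b_j)$ and pass to a limit $(a,b)$ by Lemma \ref{L:compact}. Put $\hat b_j=\infty$ if $b=S(\infty)=\infty$, and $\hat b_j=b_j$ otherwise. Define $\hat a_j$ likewise. The numbers $p_d^j(b_j)$ are bounded by $\int(k-\gamma)^-dm<\infty$, so a truncation at height $j$ is eventually inactive. Thus $p_d(\hat b_j)\le p^j_d(b_j)$ for large $j$, and the same holds at the left end. Since $(\hat a_j,\hat b_j)\in\cI$,
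\[
(\lambda-\gamma)m(\hat a_j,\hat b_j)\le p_u(\hat a_j)+p_d(\hat b_j)+\int_{\hat a_j}^{\hat b_j}(k-\gamma)dm\le o(1).
\]
This contradicts $m(a,b)>0$ and proves the claim.

With $j$ as in \eqref{E:claim}, put
\[
\psi(x)=\sup_{a\le x}\Big\{\int_a^x(\gamma-k)dm-p_u^j(a)\Big\},\qquad u(x)=\int_0^x\psi S'.
\]
Then $-p_u^j\le\psi\le p_d^j$. Consequently $-q_u\le u'\le q_d$, and $u$ is bounded above by \eqref{E:tails}. The function $\psi(x)-\int_0^x(\gamma-k)dm$ is the running supremum of a locally Lipschitz function. It is therefore locally Lipschitz and non-decreasing, so $\cL u\ge\gamma-k$ almost everywhere.

We apply It\^o's formula for functions with absolutely continuous derivative \citep[Section IV.7]{Protter}. By the occupation formula, $X$ spends no time in Lebesgue null sets. With $\tau_n$ the exit time from $(-n,n)$, we obtain
\[
\E\Big(\int_0^{T\wedge\tau_n}(k(X_t)-\gamma)dt+Q_{T\wedge\tau_n}(X)\Big)\ge\E u(X_{0-})-\sup u.
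\]
Letting $n\to\infty$ gives $J_T^k(X)\ge\gamma T-K_\gamma$, and $\gamma<\lambda$ was arbitrary.
\end{proof}

\begin{theorem}\label{T:control}
Let $k$ be continuous, with $k(x)\to\infty$ as $|x|\to\infty$.
\begin{itemize}
\item[\rm(a)] $G(x)=\lambda(k)=\lim_{L\to\infty}\lambda(k\wedge L)$ for all $x$.
\item[\rm(b)] If $k$ is confining, every minimizing sequence of $C_k$ has a subsequence converging to a finite optimal pair. Every optimal pair satisfies
\begin{equation}\label{E:foc}
(k+q_d\mu)(b)=(k-q_u\mu)(a)=\lambda(k).
\end{equation}
\item[\rm(c)] If $k$ is confining, every sufficiently large $L$ is \emph{harmless}, in the following sense: $L>\lambda(k)=\lambda(k\wedge L)$, $k\le L$ on all optimal intervals, and every minimizing sequence of $C_{k\wedge L}$ is minimizing for $C_k$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\lambda=\lambda(k)$. By Lemma \ref{L:compact}, if $C_{k\wedge j}(a_j,b_j)$ is bounded above, then
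\begin{equation}\label{E:trunc}
C_k(a_j,b_j)-C_{k\wedge j}(a_j,b_j)\to0\quad\text{along a subsequence}.
\end{equation}
This gives the second equality in (a). The first follows from Theorem \ref{T:verification} and the cost of $X^{a,b}$.

(b) Let $F(a,b)=m(a,b)(C_k(a,b)-\lambda)\ge0$. Its partial derivatives are
\begin{equation}\label{E:dF}
\partial_bF=\big((k+q_d\mu-\lambda)m'\big)(b),\qquad \partial_aF=-\big((k-q_u\mu-\lambda)m'\big)(a).
\end{equation}
Apply Lemma \ref{L:compact} to a minimizing sequence. Along the subsequence, $F(a_j,b_j)\to0$.

Suppose that $b=\infty$, and choose $B>a$ with $k+q_d\mu\ge\lambda+1$ on $[B,\infty)$. For large $j$, \eqref{E:dF} gives $F(a_j,b')\ge m(B,B+1)$ for all finite $b'\ge B+1$. Since $\int^\infty k\,dm<\infty$, condition \eqref{E:integral} forces $\liminf_{x\to\infty}p_d(x)=0$. So the bound also holds for $b'=\infty$, when this endpoint is permitted. This contradicts $F(a_j,b_j)\to0$. Hence $b$ is finite, and so is $a$ by symmetry. Continuity and \eqref{E:dF} give the remaining assertions.

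(c) By (b), all optimal intervals lie in some $[-B+1,B-1]$. For large $L$, the infimum of $C_{k\wedge L}$ over the intervals not contained in $[-B,B]$ exceeds $\lambda$. Otherwise \eqref{E:trunc} would produce a minimizing sequence of such intervals, contrary to (b). It remains to take $L$ larger than $\lambda$ and $\max_{[-B,B]}k$.
\end{proof}

\subsection{Comparison of controls}
\begin{lemma}\label{L:lattice}
If $X$ and $X'$ are controlled paths driven by the same Brownian motion, then so are $X\vee X'$ and $X\wedge X'$, with controls satisfying
\[
Q_T(X\vee X')+Q_T(X\wedge X')\le Q_T(X)+Q_T(X').
\]
\end{lemma}
\begin{proof}
The semimartingale $\Delta=X-X'$ has summable jumps on bounded intervals, so its local time $\ell^z_T$ is right-continuous in $z$ \citep[Section IV.7]{Protter}. Locally $d[\Delta]^c\le K\Delta^2dt$. The occupation formula gives $\int_0^1z^{-2}\ell^z_Tdz<\infty$, whence $\ell_T^0=0$.

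By the Tanaka--Meyer formula, apart from jumps, $X\vee X'$ has the differential of $X$ on $\{\Delta_{t-}>0\}$ and that of $X'$ elsewhere. The opposite holds for $X\wedge X'$. So the continuous parts of the controls are only redistributed. For the jumps, note that the price $q_uz^++q_dz^-$ of a jump of size $z$ is convex in $z$. Matching two initial points to two final points in increasing order therefore minimizes the total price.
\end{proof}

We measure the distance between two paths by
\[
d_T(X,X')=\frac1T\E\int_0^T\big(|X_t-X'_t|\wedge1\big)dt.
\]

\begin{lemma}\label{L:close}
Let $k$ be confining with a unique optimal pair $(a,b)$, and let $L$ be harmless. For every $\rho>0$ there is $\theta>0$ such that
\[
J_T^{k\wedge L}(X)\le(\lambda(k)+\theta)T\quad\Longrightarrow\quad d_T(X,X^{a,b})\le\rho,
\]
for all $T$ beyond a threshold that depends only on $\rho$ and the initial value.
\end{lemma}
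\begin{proof}
Put $\phi=\arctan$, $k_t=k\wedge L+t\phi$, $\lambda=\lambda(k)$ and $Z=X^{a,b}$. As $t\to0$, pairs that minimize $C_{k_t}$ up to $t^2$ form a minimizing sequence for $C_{k\wedge L}$, so they converge to $(a,b)$. Hence $\lambda(k_t)=\lambda+t\nu_{a,b}(\phi)+o(t)$.

For small $t>0$, apply Theorem \ref{T:verification} to $X\vee Z$ with cost $k_{-t}$ and to $X\wedge Z$ with cost $k_t$. Adding the two bounds and using Lemma \ref{L:lattice} and \eqref{E:reflect}, we get
\[
t\E\int_0^T|\phi(X_s)-\phi(Z_s)|ds\le J_T^{k\wedge L}(X)-\lambda T+o(t)T+o(T).
\]
Since $Z$ is bounded, $|X-Z|\wedge1\le K|\phi(X)-\phi(Z)|$. Choose first $t$, then $\theta$, and then $T$.
\end{proof}

\begin{lemma}\label{L:order}
Let $k_-$ and $k_+$ be confining, with unique optimal pairs $(a_\pm,b_\pm)$, and let $k_--k_+$ be non-decreasing. Then $a_-\le a_+$ and $b_-\le b_+$. Moreover, any two finite pairs ordered in this way satisfy $X^{a_-,b_-}\le X^{a_+,b_+}$, for a common initial value.
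\end{lemma}
\begin{proof}
Suppose that the pairs differ. Define $F_\pm$ as in the proof of Theorem \ref{T:control}. Then $(F_--F_+)(a,b)=\int_a^b\Delta\,dm$ with $\Delta$ non-decreasing. Evaluating at the two optimal pairs gives $\Delta(a_-)<0\le\Delta(b_+)$, so $a_-<b_+$. If $a_+<a_-$, then
\[
0\le F_-(a_+,b_-)+F_+(a_-,b_+)=\int_{a_+}^{a_-}\Delta\,dm<0.
\]
If $b_+<b_-$, then
\[
0<F_-(a_-,b_+)+F_+(a_+,b_-)=-\int_{b_+}^{b_-}\Delta\,dm\le0.
\]
Both are impossible. Finally, while $X^{a_-,b_-}>X^{a_+,b_+}$, the first path is not pushed up and the second is not pushed down. Tanaka's formula and Gronwall's lemma, applied to the positive part of the difference, give the last assertion.
\end{proof}

\section{Mean-field game problem}\label{S:MFG}
The following assumption is in force from now on.

\begin{assumption}\label{A:main}
The functions $f\colon\R\to\R$ and $c\colon\R^2\to[0,\infty)$ are continuous. Each $c(\cdot,y)$ is confining, and the limits \eqref{E:limits} are locally uniform in $y$.
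\end{assumption}

We shall often use the consequence that $c(x,y)\wedge L$ is continuous in $y$, uniformly in $x\in\R$.

\begin{remark}\label{R:source}
In \citet{CMO}, the functions $\pi_1=c+q_d\mu$ and $\pi_2=c-q_u\mu$ first decrease and then increase in $x$. They tend to infinity at $+\infty$ and $-\infty$ respectively, and $c$ grows at least linearly in $x$. By continuity, their minimum points are locally bounded in $y$. Together with $(q_u+q_d)c=q_u\pi_1+q_d\pi_2$, this gives \eqref{E:limits} locally uniformly.

So the only additional requirement here is \eqref{E:integral}, which holds in their setting whenever $\sigma$ grows at most linearly. Subsection \ref{S:counter} shows why it is imposed. Under their shape condition, read as strict monotonicity, \eqref{E:dF} shows that the optimal pair is unique.
\end{remark}

\subsection{Conditions for equilibrium}
\begin{definition}
A controlled path $X^*$, with market $y_t=\E f(X^*_t)$, is an \emph{equilibrium} if it minimizes
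\[
\limsup_{T\to\infty}\frac1T\E\Big(\int_0^Tc(X_t,y_t)dt+Q_T(X)\Big)
\]
among all controlled paths. It has \emph{level} $y$ if $y_t$ is bounded and converges to $y$. A finite pair $(a,b)$ is an \emph{equilibrium point} if $X^{a,b}$ is an equilibrium.
\end{definition}

Put $R(a,b)=\nu_{a,b}(f)$ and $\lambda_y=\lambda(c(\cdot,y))$. Let $\mathcal M(y)$ be the set of optimal pairs of $c(\cdot,y)$. The value $\lambda_y\le C_{c(\cdot,y)}(0,1)$ is locally bounded. Hence \eqref{E:foc} bounds the optimal intervals locally uniformly in $y$. Their lengths stay away from zero, because $C$ blows up on the diagonal.

It follows that $\mathcal M$ is upper semicontinuous, with non-empty compact values. The minimum $R_-(y)$ and the maximum $R_+(y)$ of $R$ on $\mathcal M(y)$ are thus lower and upper semicontinuous, respectively. Where $\mathcal M(y)$ is a single pair, we denote it by $(a_y,b_y)$ and put $\Phi(y)=R(a_y,b_y)$. These functions are continuous on their domain.

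\begin{theorem}\label{T:MFG}
\begin{itemize}
\item[\rm(a)] A finite pair $(a,b)$ is an equilibrium point if and only if it belongs to $\mathcal M(R(a,b))$.
\item[\rm(b)] If $R_-(y)\le y\le R_+(y)$, there is an equilibrium of level $y$ that randomizes between at most two reflecting controls. Conversely, suppose that $|f(x)|\le K(1+c(x,y'))$ for all $x$ and all $y'$ near $y$. If some equilibrium has level $y$, then $R_-(y)\le y\le R_+(y)$.
\item[\rm(c)] A solution of $R_-(y)\le y\le R_+(y)$ exists if $f$ is bounded, or if $c(x,y)=c_1(x)c_2(y)$ with $c_2\ge c_2(0)>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Let a bounded market converge to $y$. Then $c(x,y_t)\ge c(x,y)\wedge L-o(1)$ uniformly in $x$, so every control costs at least $\lambda_y$. Reflection at a finite pair $(a,b)$ costs $C_{c(\cdot,y)}(a,b)$. This proves (a).

For (b), reflect in any interval until time $1$. Then use $W_1$ to choose between two optimal pairs that attain $R_-(y)$ and $R_+(y)$, with weights that give the mean $y$. The market tends to $y$ and the cost is $\lambda_y$.

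Conversely, an equilibrium of level $y$ costs $\lambda_y$. For small $t>0$, the function $c+tf$ tends to infinity as $|x|\to\infty$, uniformly near $y$. The same truncation argument, with Theorems \ref{T:verification} and \ref{T:control}(a), gives
\[
\lambda\big(c(\cdot,y)+tf\big)\le\lambda_y+ty.
\]
Choose pairs with $C+tR\le\lambda_y+ty+t^2$, where $C=C_{c(\cdot,y)}$. Since $C\ge\lambda_y$ and $|R|\le K(1+C)$, they satisfy $R\le y+t$ and form a minimizing sequence as $t\downarrow0$. Theorem \ref{T:control}(b) gives $R_-(y)\le y$. The other inequality is symmetric.

For (c), the closed sets $\{R_-(y)\le y\}$ and $\{R_+(y)\ge y\}$ cover $\R$. They intersect if both are non-empty, which is the case when $R_\pm$ are bounded. This is clear for bounded $f$. In the multiplicative case $\lambda_y\le Kc_2(y)$, so \eqref{E:foc} gives
\[
c_2(y)(c_1(b)-K)+q_d\mu(b)\le0.
\]
Thus $c_1(b)<K$ or $c(b,0)+q_d\mu(b)\le Kc_2(0)$. This bounds $b$ above, independently of $y$. Similarly, $a$ is bounded below.
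\end{proof}

When optimal pairs are unique, (c) produces an equilibrium point. Under \eqref{E:integral}, the existence part of Proposition 3.6 in \citet{CMO} therefore holds without its auxiliary hypotheses.

\subsection{Stable equilibrium points}
\begin{definition}\label{D:stable}
Let $O$ be a compact interval. Two confining functions $c_-,c_+$, with unique optimal pairs $(a_\pm,b_\pm)$, are \emph{envelopes on $O$} if
\[
c_--c(\cdot,y)\quad\text{and}\quad c(\cdot,y)-c_+\quad\text{are non-decreasing for all }y\in O.
\]
An equilibrium point $(a,b)$ is \emph{stable} if, for every $\rho>0$, there are an interval $O$ and envelopes on it such that $|a_\pm-a|\le\rho$, $|b_\pm-b|\le\rho$, and both numbers $R(a_\pm,b_\pm)$ are interior to $O$.
\end{definition}

We consider two structural conditions, complementarity and convexity:
\begin{itemize}
\item[(C)] $c(\cdot,y)-c(\cdot,y')$ is non-decreasing whenever $y\le y'$.
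\item[(V)] $\mu$ is affine, $\sigma$ is constant, and each $c(\cdot,y)$ is convex.
\end{itemize}
Under (C), stability follows from the familiar crossing condition.

\begin{proposition}\label{P:stable}
Assume {\rm(C)} and let $f$ be non-decreasing. Let $(a,b)$ be an equilibrium point of level $y^*$, with unique optimal pairs near $y^*$. If $(\Phi(y)-y)(y-y^*)<0$ for all $y\ne y^*$ near $y^*$, then $(a,b)$ is stable. In particular, $\Phi'(y^*)<1$ is sufficient.
\end{proposition}
\begin{proof}
Take a short interval $O=[y_-,y_+]$ with $y^*$ in its interior, and $c_\pm=c(\cdot,y_\pm)$. Lemma \ref{L:order} gives $y_-<\Phi(y_-)\le\Phi(y_+)<y_+$. The optimal pair is continuous in $y$.
\end{proof}

\section{Examples}\label{S:examples}
\subsection{Quadratic volatility}\label{S:counter}
Let $\mu=0$, $\sigma(x)=1+x^2$, $k(x)=|x|$ and $q_u+q_d>2$. The hypotheses of \citet{CMO} hold, but \eqref{E:integral} does not. Here $S'=1$, $m(\R)=\pi$ and $\int k\,dm=2$.

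The uncontrolled diffusion does not explode, and its ergodic cost is $2/\pi$. Reflection at two finite barriers costs at least $(q_u+q_d)/\pi$, so it is never optimal. Theorem 2.10 of that paper therefore needs a further hypothesis, such as \eqref{E:integral}. The step of its proof that fails is the removal of the localization from $\E u(X_{T\wedge\tau_n})$. This is why we chose $u$ bounded above.

\subsection{An equilibrium that must randomize}
Let $\mu=0$, $\sigma=1$, $q_u+q_d\le1/3$, $f=\tanh$ and
\[
c(x,y)=(x^2-1)^2+1+\tanh x\tanh y.
\]
Suppose that $(a,b)$ is an equilibrium point of level $y$. Comparison with $(-b,-a)$ gives $y\tanh y\le0$. Thus $y=0$ and $a=-b$. But for $y=0$,
\[
C(-b,b)\ge2-\tfrac23b^2+\tfrac15b^4\ge\tfrac{13}9>1+\tfrac1{12}+\tfrac1{1280}+\tfrac13\ge C(\tfrac34,\tfrac54).
\]
So there is no equilibrium point, while Theorem \ref{T:MFG} provides an equilibrium.

\subsection{Following the market}
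Let $f(x)=x$ and $c(x,y)=|x-y|$, which satisfies (C). Take $\mu(x)=-\theta x$ with $\theta>0$, a constant $\sigma$, and $q_u=q_d=q<1/\theta$. By \eqref{E:foc}, the optimal interval has centre $y/(1-q\theta)$ and half-width $\lambda_y/(1-q\theta)$. The pair $(-b,b)$ obtained for $y=0$ is an equilibrium point.

Let $\varphi$ be the density of $\nu_{-b,b}$. Since $R$ is smooth and odd in the centre,
\[
\Phi'(0)=\frac{2b\varphi(b)}{1-q\theta}=\frac{2b^2\varphi(b)}{\lambda_0}.
\]
As $q\uparrow1/\theta$, the value $\lambda_0$ increases. Hence $b\to\infty$ and $\Phi'(0)\to0$. The point is therefore stable for $q$ close to $1/\theta$, and Theorem \ref{T:main}(ii) applies. Theorem \ref{T:main}(iv) applies to every equilibrium point, for every $q<1/\theta$.

Now take standard Brownian motion and $c(x,y)=|x-ry|$ with $0\le r<1$. The optimal pair is $(ry-w,ry+w)$, where $w^2=(q_u+q_d)/2$. Theorem \ref{T:main}(iii) applies with $O=\{y\colon |y|\le w/(1-r)\}$.

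\subsection{A multiplicative cost}
For standard Brownian motion, let $f(x)=x$ and $c(x,y)=|x|(1+|y|^\beta)$ with $\beta>1$. Condition (V) holds and (C) does not. The functions $c_\pm(x)=|x|+\eta^\beta x^\mp$ are envelopes on $[-\eta,\eta]$. By \eqref{E:foc}, $b_+=-(1+\eta^\beta)a_+$, and symmetrically for $c_-$. As $\eta\to0$, both pairs tend to $(-w,w)$ and $R(a_\pm,b_\pm)=O(\eta^\beta)$. The equilibrium point $(-w,w)$ is therefore stable.

\section{Nash equilibria in symmetric $N$-player games}\label{S:nash}
Let $\{\mathcal F_t\}$ be the augmented filtration of independent Brownian motions $W^1,\dots,W^N$. Player $i$ starts from an arbitrary deterministic point and chooses an $\{\mathcal F_t\}$-adapted controlled path $X^i$ driven by $W^i$. For a profile $\Lambda=(X^1,\dots,X^N)$, put
\[
Y^i_t=\frac1{N-1}\sum_{j\ne i}f(X^j_t),\qquad J_T(X;Y)=\E\Big(\int_0^Tc(X_t,Y_t)dt+Q_T(X)\Big).
\]
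We write $J^{\wedge L}_T(X;Y)$ when $c$ is replaced by $c\wedge L$, and $X^{i,a,b}$ for the reflected path of player $i$.

\begin{definition}
A profile is an \emph{$\epsilon$-Nash equilibrium} if, for every $i$ and every controlled path $X$ of player $i$,
\[
\limsup_{T\to\infty}\frac{J_T(X^i;Y^i)}T\le\limsup_{T\to\infty}\frac{J_T(X;Y^i)}T+\epsilon.
\]
It is a \emph{uniform} $\epsilon$-Nash equilibrium if its costs are finite and, for every $i$,
\[
\limsup_{T\to\infty}\frac1T\Big(J_T(X^i;Y^i)-\inf_XJ_T(X;Y^i)\Big)\le\epsilon.
\]
We say \emph{exact} when $\epsilon=0$.
\end{definition}

The first notion is that of \citet{CMO}. The second implies the first, and also allows the deviation to depend on the horizon. The distance of a profile from a given equilibrium point $(a,b)$ is
\[
d(\Lambda)=\max_i\limsup_{T\to\infty}d_T(X^i,X^{i,a,b}).
\]

\begin{definition}\label{D:regular}
An equilibrium point $(a,b)$ of level $y^*$ is \emph{regular} if:
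\begin{itemize}
\item[\rm(R1)] it is the only optimal pair of $c(\cdot,y^*)$, and $f(a)\neq f(b)$;
\item[\rm(R2)] $c$ is Lipschitz in $y$ on compact subsets of $\R^2$, the limit
\[
g(z)=\lim_{(x,y)\to(z,y^*),\ y\ne y^*}\frac{c(x,y)-c(x,y^*)}{y-y^*}
\]
exists for almost every $z\in[a,b]$, and $g$ is not almost everywhere constant;
\item[\rm(R3)] for all $x\in\R$ and $y'\in f([a,b])$,
\[
|x|+\max\{c(z,y)\colon z\in[a,b],\ |y|\le|f(x)|\}\le K(1+c(x,y')).
\]
\end{itemize}
\end{definition}

For bounded $f$, condition (R3) says that $c$ grows at least linearly in $x$. For $f(x)=x$ and $c(x,y)=|x-y|^p$ with $p\ge1$, conditions (R2) and (R3) hold for every diffusion.

\begin{theorem}\label{T:main}
Let Assumption \ref{A:main} hold, and let $(a,b)$ be an equilibrium point of level $y^*$. In {\rm(ii)--(iv)}, let $f$ be non-decreasing.
\begin{itemize}
\item[\rm(i)] Reflection of all players in $[a,b]$ is a uniform $\epsilon_N$-Nash equilibrium, with $\epsilon_N\to0$.
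\item[\rm(ii)] Suppose that $(a,b)$ is stable and that {\rm(C)} or {\rm(V)} holds. For every $\rho>0$ there are $K,\kappa>0$ such that, for every $N\ge2$, there is a uniform $Ke^{-\kappa N}$-Nash equilibrium with
\[
X_t^{i,a-\rho,b-\rho}\le X^i_t\le X_t^{i,a+\rho,b+\rho}\qquad\text{for all $i$ and $t$}.
\]
\item[\rm(iii)] Assume {\rm(C)}. Let $O$ be a compact interval such that, for each $y\in O$, the optimal pair is unique and $f([a_y,b_y])\subset O$. Suppose that $y^*$ is the only fixed point of $\Phi$ in $O$. Then for every $N\ge2$ there is an exact uniform Nash equilibrium in which all $f(X^i_t)$ stay in $O$. Every sequence $\Lambda_N$ of uniform $\epsilon_N$-Nash equilibria with this property and with $\epsilon_N\to0$ satisfies $d(\Lambda_N)\to0$.
\item[\rm(iv)] Suppose that $(a,b)$ is regular. Then for all large $N$ there is an exact Nash equilibrium $\Lambda_N$ such that $d(\Lambda_N)\to0$ and the costs of the players converge to $\lambda_{y^*}$.
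\end{itemize}
\end{theorem}

\begin{remark}
In {\rm(ii)}, letting $\rho$ decrease slowly with $N$ gives any prescribed error $e^{-o(N)}$ together with $\rho\to0$. In {\rm(iii)}, if $f$ is bounded, one can take for $O$ the closure of its range, and the restriction on the profiles is then void. Part {\rm(iv)} uses the limsup in the criterion in an essential way, and we do not claim that those equilibria are exact in the uniform sense.
\end{remark}

\begin{proof}[Proof of {\rm(i)} in Theorem \ref{T:main}]
Let $L$ be harmless for $c(\cdot,y^*)$ and larger than $c$ on $[a,b]\times f([a,b])$. Put $\omega(y)=\sup_x|c(x,y)\wedge L-c(x,y^*)\wedge L|$. By Theorem \ref{T:MFG}(a), Theorem \ref{T:verification} and \eqref{E:reflect},
\[
J_T(X^{i,a,b};Y^i)-\inf_XJ_T(X;Y^i)\le2\E\int_0^T\omega(Y^i_t)dt+o(T).
\]
As $t\to\infty$, the law of $Y^i_t$ converges in total variation to that of an average of $N-1$ bounded i.i.d.\ variables with mean $y^*$. The function $\omega$ is bounded and tends to $0$ at $y^*$, so the law of large numbers concludes the proof.
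\end{proof}

\subsection{Exponentially small and vanishing regret}
For (ii), we solve exactly a game in which the market is projected onto $O$. Stability then ensures that the projection acts only on a large deviation event.

Fix envelopes $c_\pm$ on $O$. Put $I=[a_-,b_+]$, $\uX^i=X^{i,a_-,b_-}$ and $\oX^i=X^{i,a_+,b_+}$, so that $\uX^i\le\oX^i$ by Lemma \ref{L:order}. For a controlled path $X$ of player $i$, define
\[
\Pi X=(X\wedge\oX^i)\vee\uX^i.
\]
This is a controlled path by Lemma \ref{L:lattice}.

\begin{lemma}\label{L:clamp}
There is $L$ such that, for every measurable $O$-valued process $Y$ and every controlled path $X$,
\[
J_T(\Pi X;Y)\le J_T^{\wedge L}(X;Y)+o(T).
\]
The same holds on any time interval of length $T$. The error is uniform in $X$, $Y$ and the interval, for initial values in a given compact set.
\end{lemma}
\begin{proof}
Let $L_0$ be harmless for both $c_\pm$ and larger than both on $I$. Choose $L$ with $L-c(z,y)\ge L_0-c_\pm(z)$ on $I\times O$. In particular $c\le L$ there. With $k=c_+\wedge L_0$, the definition of envelopes gives
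\begin{equation}\label{E:envelope}
c(x,y)\wedge L-c(z,y)\ge k(x)-k(z)\qquad(z\in I,\ x\ge z,\ y\in O).
\end{equation}
Together with Lemma \ref{L:lattice}, this yields
\[
J_T^{\wedge L}(X;Y)-J_T^{\wedge L}(X\wedge\oX^i;Y)\ge J_T^k(X\vee\oX^i)-J^k_T(\oX^i).
\]
The right-hand side is at least $-o(T)$, by Theorem \ref{T:verification} and \eqref{E:reflect}. The symmetric argument with $c_-$ handles the maximum with $\uX^i$.
\end{proof}

We write $\bar Y^i$ for the projection of $Y^i$ onto $O$.

\begin{proposition}\label{P:clipped}
Let $f$ be non-decreasing and assume {\rm(C)} or {\rm(V)}. For every $N$ there is a profile with $\uX^i\le X^i\le\oX^i$ and
\begin{equation}\label{E:clipped}
J_T(X^i;\bar Y^i)\le\inf_XJ_T^{\wedge L}(X;\bar Y^i)+o(T),\qquad i=1,\dots,N.
\end{equation}
\end{proposition}
\begin{proof}
Consider a block $[t_0,t_1)$ with integer endpoints and $t_0\ge1$. Let $\cS^i$ be the set of controlled paths of player $i$ on the block that start from $X_{t_0-}=\uX^i_{t_0}$ and stay between $\uX^i$ and $\oX^i$. This set is closed under $\vee$ and $\wedge$. Write $J$ for costs on the block.

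We first find $X^i\in\cS^i$, $i=1,\dots,N$, such that
\begin{equation}\label{E:block}
J(X^i;\bar Y^i)\le\inf_{X\in\cS^i}J(X;\bar Y^i)+o(t_1-t_0).
\end{equation}

\emph{Step 1: the block under {\rm(C)}.}
We construct a decreasing sequence of profiles $(X^{i,n})_i$, with projected markets $\bar Y^{i,n}$, such that $X^{i,n}$ is within $1-2^{-n}$ of optimal in $\cS^i$ against $\bar Y^{i,n-1}$.

Let $X^{i,0}$ jump to $\oX^i$ and then follow it. Let $X^{i,1}$ be any response within $1/2$ of optimal. Given the $n$-th profile, choose $\xi\in\cS^i$ within $2^{-n-1}$ of optimal against $\bar Y^{i,n}$. Since $f$ is non-decreasing, $\bar Y^{i,n}\le\bar Y^{i,n-1}$. Condition (C) and Lemma \ref{L:lattice} give
\[
J(\xi\wedge X^{i,n};\bar Y^{i,n})+J(\xi\vee X^{i,n};\bar Y^{i,n-1})
\le J(\xi;\bar Y^{i,n})+J(X^{i,n};\bar Y^{i,n-1}).
\]
Hence $X^{i,n+1}=\xi\wedge X^{i,n}$ is within $2^{-n-1}+1-2^{-n}$ of optimal, as required.

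The markets decrease and are bounded, so they converge. As $c$ is uniformly continuous on $I\times O$,
\[
\sup_{X\in\cS^i}\big|J(X;\bar Y^{i,n})-J(X;\bar Y^{i,n-1})\big|\to0.
\]
For large $n$, the $n$-th profile satisfies \eqref{E:block} with error at most $2$.

\emph{Step 2: the block under {\rm(V)}.}
Choose $B$ such that $I\subset[-B,B]$ and $c(x,y)\ge L$ for $|x|\ge B$, $y\in O$. Extend $c(\cdot,y)$ from $[-B,B]$ affinely, with slopes $\pm M$ that are large and independent of $y$. The extension $\tilde c$ is uniformly continuous on $\R\times O$. It is convex and Lipschitz in $x$, and $\tilde c\ge c\wedge L$.

Consider an auxiliary game with running cost $\tilde c$. The paths start from $\uX^i_{t_0}$ and are unconstrained, but the projected markets are computed from the paths $\Pi X^j$. We allow the controls with $\E Q\le B'$, where $B'$ bounds the cost of each $\uX^i$ on the block against every $O$-valued market. This restriction does not affect the infimum in \eqref{E:block}.

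Since the dynamics are affine, $X^i=X^{i,\circ}+\xi^i$, where $X^{i,\circ}$ is uncontrolled and
\[
\xi^i_t=\int_{[t_0,t]}e^{\mu'(t-s)}d(U^i-D^i)_s,
\]
with $\mu'$ the slope of $\mu$. The running cost of player $i$ has the form $\Psi^i(\xi^1_t,\dots,\xi^N_t,\Theta_t)$, where $\Theta=(X^{j,\circ},\uX^j,\oX^j)_{j\le N}$ does not depend on the controls. The function $\Psi^i$ is uniformly continuous, and it is convex and Lipschitz in $\xi^i$.

Take a grid of mesh $1/n$ on $[0,t_1]$. Round the Brownian increments over the grid intervals to finitely many values. Let $\cG_s$ be generated by the rounded increments up to the grid time $s$, and put $\cG=\cG_{t_1}$. With fine enough rounding, the Brownian paths are uniform limits in probability of $\cG$-measurable paths as $n\to\infty$. Therefore $\hat\Theta_t=\E(\Theta_t\mid\cG)$ converges to $\Theta_t$ in $L^1(dt\times\P)$. Replacing $\Theta$ by $\hat\Theta$ thus changes the costs by $o(1)$, uniformly over all profiles.

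Make this replacement, and restrict the players to controls that act only at grid times $s$, by $\cG_s$-measurable amounts. The strategy sets are now compact, convex and finite-dimensional. Each cost is continuous, and convex in the player's own strategy. Such a game has a Nash equilibrium \citep[Theorem 1]{Rosen}.

Let $(U,D)$ be any adapted deviation with $\E Q\le B'$. Define $(\hat U,\hat D)_s=\E((U,D)_s\mid\cG)$ at grid times, and keep it constant in between. Later increments are independent of $\mathcal F_s$, so $(\hat U,\hat D)_s$ is $\cG_s$-measurable. This is therefore a grid strategy, and its expected control cost is no larger. Its displacement $\hat\xi$ differs from $\E(\xi\mid\cG)$ by $O(1/n)$ in $L^1(dt\times\P)$, since each push is delayed by at most $1/n$.

All the other arguments of $\Psi^i$ are $\cG$-measurable. By Jensen's inequality, $(\hat U,\hat D)$ costs at most $O(1/n)$ more than $(U,D)$. So for large $n$ the grid equilibrium $(X^1,\dots,X^N)$ has regret at most $1$ in the auxiliary game.

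Replace each $X^i$ by $\Pi X^i\in\cS^i$. The markets do not change. Since $\tilde c\ge c\wedge L$, and $\tilde c=c$ on $I\times O$, Lemma \ref{L:clamp} gives \eqref{E:block}.

\emph{Step 3: concatenation.}
Use $\uX^i$ on $[0,1)$, and a profile satisfying \eqref{E:block} on each block $[l^2,(l+1)^2)$, $l\ge1$. The jumps between blocks cost $O(1)$ each. For a horizon $T$ there are $O(\sqrt T)$ blocks, and the last incomplete one costs $O(\sqrt T)$.

For any deviation $X$, the restriction of $\Pi X$ to a block belongs to $\cS^i$, after adding a bounded initial jump. Summing \eqref{E:block} gives $J_T(X^i;\bar Y^i)\le J_T(\Pi X;\bar Y^i)+o(T)$, uniformly in $X$. Lemma \ref{L:clamp} now yields \eqref{E:clipped}.
\end{proof}

\begin{proof}[Proof of {\rm(ii)} in Theorem \ref{T:main}]
Choose $O$ and the envelopes as in Definition \ref{D:stable}, and take the profile of Proposition \ref{P:clipped}. The pathwise bounds follow from Lemma \ref{L:order}.

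We have $(X^i,Y^i)\in I\times f(I)$. Also, $c(x,\bar Y^i)\wedge L\le c(x,Y^i)+L\mathbf 1_{\{Y^i\notin O\}}$ for all $x$. So \eqref{E:clipped} implies
\begin{equation}\label{E:regret}
J_T(X^i;Y^i)-\inf_XJ_T(X;Y^i)\le K\int_0^T\P(Y_t^i\notin O)dt+o(T),
\end{equation}
with $K$ independent of $N$. Since $f$ is non-decreasing,
\[
\frac1{N-1}\sum_{j\ne i}f(\uX^j_t)\le Y^i_t\le\frac1{N-1}\sum_{j\ne i}f(\oX^j_t).
\]
Each bound is an average of independent bounded variables. Their means converge to $R(a_\pm,b_\pm)$, which are interior to $O$. Hoeffding's inequality gives $\limsup_{t\to\infty}\P(Y^i_t\notin O)\le2e^{-\kappa(N-1)}$, with $\kappa>0$ independent of $N$.
\end{proof}

\begin{proof}[Proof of {\rm(iii)} in Theorem \ref{T:main}]
Write $O=[y_-,y_+]$. The functions $c(\cdot,y_\pm)$ are envelopes on $O$, and $f(I)\subset O$. The integral in \eqref{E:regret} then vanishes, which proves existence.

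Let $\Lambda_N$ be a sequence as in the statement. Call $y\in O$ a \emph{ceiling} if
\[
\lim_{N\to\infty}\max_i\limsup_{T\to\infty}\frac1T\E\int_0^T(Y^i_t-y)^+dt=0.
\]
The ceilings form an interval $[\bar y,y_+]$. Let $y$ be one of them, and put $Z^i=X^{i,a_y,b_y}$.

Use \eqref{E:envelope} for the interval $[y_-,y]$, so that $k=c(\cdot,y)\wedge L_0$. Enlarge $L$ so that $c\le L$ on $I\times O$. On $\{X^i>Z^i\}$ we obtain
\[
c(X^i,Y^i)-c(Z^i,Y^i)\ge k(X^i)-k(Z^i)-2\omega\big((Y^i-y)^+\big),
\]
where $\omega$ is a bounded modulus of continuity of $c\wedge L$ in its second variable on $O$. Compare $X^i$ with the deviation $X^i\wedge Z^i$. Lemma \ref{L:lattice} gives
\[
J^k_T(X^i\vee Z^i)-J_T^k(Z^i)\le\epsilon_NT+2\E\int_0^T\omega\big((Y^i_t-y)^+\big)dt+o(T).
\]
By Lemma \ref{L:close},
\begin{equation}\label{E:ceiling}
\lim_{N\to\infty}\max_i\limsup_{T\to\infty}d_T(X^i\vee Z^i,Z^i)=0.
\end{equation}

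The variables $(f(X^j)-f(Z^j))^+$ are bounded, so their long-run averages also tend to zero. The law of large numbers for the $f(Z^j)$ then shows that $\Phi(y)$ is a ceiling. In particular, $\Phi(\bar y)\ge\bar y$.

Since $\Phi(y_+)\le y_+$, there is a fixed point in $[\bar y,y_+]$, and it must be $y^*$. Thus \eqref{E:ceiling} holds with $Z^i=X^{i,a,b}$. The symmetric argument treats $X^i\wedge Z^i$, and $d(\Lambda_N)\to0$ follows.
\end{proof}

\subsection{Exact equilibria at regular points}
\begin{proof}[Proof of {\rm(iv)} in Theorem \ref{T:main}]
We construct a round in which one player, the leader, responds almost optimally and yet pays at least as much as any follower. The followers achieve this by moving a barrier slightly in response to the leader's noise. The move has a first-order effect on the leader, while its price is of smaller order. We then rotate the role of leader.

Write $\lambda=\lambda_{y^*}$ and $\nu=\nu_{a,b}$, and let $P_t$ be the semigroup of $X^{a,b}$. Put $\delta=N^{-1/3}$, and define $b'<b$ by $\nu([b',b])=\delta$. Then $b-b'=O(\delta)$ and
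\begin{equation}\label{E:mixture}
\nu_{a,b'}=\nu+\frac{\delta}{1-\delta}(\nu-\nu_{b',b}).
\end{equation}

The semigroups of reflection in $[a,b]$ and in $[a,b']$ contract total variation distances by a factor $Ke^{-\beta t}$, with $K,\beta>0$ independent of large $N$. Indeed, solutions driven by the same noise have all merged once the highest one reaches $a$, and the mean of this hitting time is uniformly bounded.

\emph{Step 1: the signal.}
The function $H(t)=f(b)-P_tf(b)$ is non-negative and tends to $f(b)-y^*>0$. The function $\bar g=g-\nu(g)$ is bounded and non-zero in $L^2(\nu)$. Put
\[
\alpha=\int_0^\infty H(t)P_t\bar g\,dt,\qquad A=\{\alpha>0\}.
\]
We have $\nu(\alpha)=0$. By reversibility and the spectral theorem,
\[
\nu(\bar g\alpha)=\int_0^\infty H(t)\|P_{t/2}\bar g\|^2_{L^2(\nu)}dt>0.
\]
Hence $\gamma=\nu(\mathbf 1_A\alpha)>0$.

Consider a round $[0,\ell]$ with leader $1$. Every player starts at $a$ and must jump back to $a$ at time $\ell$, paying for the jump. Let $Z=X^{1,a,b}$. This is a function of $W^1$, whatever the leader does.

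Divide time into episodes $[2n\tau,2(n+1)\tau)$, where $\tau$ will be fixed independently of $N$. The followers reflect in $[a,b]$ during the first half of each episode for which $Z_{2n\tau}\in A$. At all other times they reflect in $[a,b']$. Given $W^1$, they are independent and identically distributed. Put $M_t=\E(f(X^2_t)\mid W^1)$.

Suppose that a follower begins an episode with law $\nu_{a,b'}$. Without a signal, this law does not change. With a signal, the law after a time $t<\tau$ is $\nu_{a,b'}P_t$. By \eqref{E:mixture}, it is within $K\delta$ of $\nu_{a,b'}$, and
\[
\nu_{a,b'}(P_tf)-\nu_{a,b'}(f)=\frac\delta{1-\delta}\,\nu_{b',b}(f-P_tf).
\]
In the second half the distance from $\nu_{a,b'}$ does not increase, and at the end it is at most $K\delta e^{-\beta\tau}$. So a signal adds $\delta H_N(t)$ to the mean of $f$, where $H_N$ is deterministic, $|H_N|\le K$ on $[0,2\tau)$, and $H_N\to H$ on $[0,\tau)$. These constants do not depend on $\tau$.

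For $\tau$ large, the contraction shows by induction that the actual conditional law at time $2n\tau$ is within $O(\delta e^{-\beta\tau}+2^{-n})$ of $\nu_{a,b'}$. During episode $n$ it is therefore within $O(\delta+2^{-n})$ of $\nu$, and
\begin{equation}\label{E:mean}
M_{2n\tau+t}=\nu_{a,b'}(f)+\delta\mathbf 1_A(Z_{2n\tau})H_N(t)+O(\delta e^{-\beta\tau}+2^{-n}).
\end{equation}
In particular, $|M-y^*|=O(\delta+2^{-n})$ there.

Write $\langle\xi\rangle=\ell^{-1}\E\int_0^\ell\xi_tdt$. From now on $\ell\ge\ell_0(N)$, where $\ell_0(N)\to\infty$ is so large that all errors that vanish as $\ell\to\infty$ for fixed $N$ are below $\delta^2$. The symbols $o(1)$ and $o(\delta)$ refer to $N\to\infty$, uniformly in such $\ell$.

The law of $Z_t$ tends to $\nu$, and $\|P_t\bar g\|_\infty\le Ke^{-\beta t}$. So \eqref{E:mean} gives
\begin{align*}
\langle\bar g(Z)(M-y^*)\rangle
&=\frac{\delta}{2\tau}\Big(\int_0^{2\tau}H_N(t)\,\nu(\mathbf 1_AP_t\bar g)dt+O(\tau e^{-\beta\tau})+o(1)\Big)\\
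&=\frac\delta{2\tau}\big(\gamma+O(\tau e^{-\beta\tau})+o(1)\big).
\end{align*}
We fix $\tau$ so large that, for all large $N$,
\begin{equation}\label{E:correlation}
\langle\bar g(Z)(M-y^*)\rangle\ge\frac{\gamma\delta}{4\tau}.
\end{equation}

\emph{Step 2: the leader's cost.}
Let $L\ge1$ be harmless for $c(\cdot,y^*)$ and larger than $c$ on $[a,b]\times f([a,b])$. Put
\[
k=c(\cdot,y^*)\wedge L,\qquad h(x,y)=c(x,y)\wedge L-k(x).
\]
By (R2) and Assumption \ref{A:main}, $h$ is Lipschitz in $y\in f([a,b])$, uniformly in $x\in\R$. Conditional independence gives $\E|Y^1_t-M_t|\le KN^{-1/2}=o(\delta)$. Hence, uniformly over the leader's paths $X$,
\begin{equation}\label{E:leader}
\frac{J_\ell(X;Y^1)}\ell=\frac{J^k_\ell(X)}\ell+\langle h(X,M)\rangle+r(X)+o(\delta),
\end{equation}
where $r(X)=\langle(c(X,Y^1)-L)^+\rangle$.

Let $\ell v_\ell$ be the infimum of the leader's cost in the round, and let $X^1$ attain it up to $1$. Comparing $X^1$ with $Z$ in \eqref{E:leader} gives $J^k_\ell(X^1)/\ell\le\lambda+O(\delta)$. By Lemma \ref{L:close}, $d_\ell(X^1,Z)=o(1)$.

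For small $\rho>0$, let $e_\rho(z)$ be the supremum of $|h(x,y)/(y-y^*)-g(z)|$ over $|x-z|<\rho$ and $0<|y-y^*|<\rho$. It is bounded, and by (R2) it tends to $0$ almost everywhere as $\rho\to0$. For large $N$, apart from the initial episodes,
\[
|h(X^1,M)-g(Z)(M-y^*)|\le K\delta\big(e_\rho(Z)+\mathbf 1_{\{|X^1-Z|\ge\rho\}}\big).
\]
Thus $\langle h(X^1,M)\rangle=\langle g(Z)(M-y^*)\rangle+o(\delta)$, and the same holds with $Z$ in place of $X^1$.

Theorem \ref{T:verification} gives $J^k_\ell(X^1)/\ell\ge\lambda-o(\delta)$, while $J^k_\ell(Z)/\ell=\lambda+o(\delta)$. A second comparison in \eqref{E:leader} now yields
\begin{equation}\label{E:value}
v_\ell=\lambda+\langle g(Z)(M-y^*)\rangle+o(\delta),\qquad r(X^1)=o(\delta).
\end{equation}

\emph{Step 3: the followers' cost.}
Fix $j\ne1$, and let $u$ solve \eqref{E:poisson} for $k$ on $[a,b]$. By \eqref{E:foc}, $u''(b)=0$. So $u'=q_d+o(\delta)$ on $[b',b]$, where all downward pushes occur except the final jump. It\^o's formula gives $J^k_\ell(X^j)=\lambda\ell+O(1)+o(\delta)\E D^j_\ell$. Since $q_d\E D_\ell^j\le J^k_\ell(X^j)$, we get
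\[
J_\ell^k(X^j)/\ell=\lambda+o(\delta).
\]
Apart from the initial episodes, the conditional law of $X^j_t$ is within $O(\delta)$ of $\nu$. By dominated convergence,
\[
\langle h(X^j,M)\rangle=\nu(g)\langle M-y^*\rangle+o(\delta).
\]

It remains to pass from $M$ to $Y^j$. On $\{|f(X^1)|\le\sqrt N\}$ we have $|Y^j-Y^1|\le KN^{-1/2}$, so the error is $o(\delta)$. On the complement, for large $N$, we have $|Y^j|\le|f(X^1)|$ and $c(X^1,Y^1)\ge2L$. There (R3) gives $c(X^j,Y^j)\le K(c(X^1,Y^1)-L)^+$, which contributes at most $Kr(X^1)=o(\delta)$. Therefore
\[
\frac{J_\ell(X^j;Y^j)}{\ell}\le\lambda+\nu(g)\langle M-y^*\rangle+o(\delta).
\]
By \eqref{E:correlation} and \eqref{E:value}, this is less than $v_\ell$ for all large $N$ and all $\ell\ge\ell_0(N)$. So every player pays at most $\ell v_\ell+1$ in the round.

\emph{Step 4: rotation.}
Fix such an $N$. Choose $\ell_n\uparrow\infty$ with $\ell_1\ge\ell_0(N)$, such that $v_{\ell_n}$ converges to some $v$. At time $0$ all players jump to $a$. Stage $n$ consists of repeated rounds of length $\ell_n$, led by player $i\equiv n\pmod N$. Each round uses only the Brownian increments that occur within it.

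We take so many rounds that the length of stage $n$ exceeds $n$ times the sum of $\ell_{n+1}$ and the lengths of all earlier stages. An incomplete round is then negligible compared with the elapsed time. By Step 3, every player's ergodic cost is at most $v$.

Let player $i$ deviate to $X$. Consider a round of length $\ell$ led by $i$, and let $\Gamma$ be the expected cost of $X$ during it, which we may assume finite. By (R3), $\E\int|X_t|dt\le K(\ell+\Gamma)$ over the round. So there are deterministic times $t'$ and $t''$, within $\sqrt\ell$ of its beginning and its end, at which $\E|X|\le K(\ell+\Gamma)/\sqrt\ell$.

Form the path that starts from $a$, reflects in $[a,b]$ until $t'$, and follows $X$ on $[t',t'')$. It then reflects again and returns to $a$ at the end. Its cost is at most $\Gamma+K(\ell+\Gamma)/\sqrt\ell$.

The other players' paths in the round are independent of the Brownian paths before the round. Conditionally on the latter, the new path is one of those allowed in the definition of $v_\ell$. Hence its cost is at least $\ell v_\ell$, and $\Gamma\ge\ell v_\ell-K\sqrt\ell$.

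At the ends of the stages led by $i$, the average cost of $X$ therefore has lower limit at least $v$. So no deviation has ergodic cost below $v$. The profile is an exact Nash equilibrium in which every player pays $v$.

Finally, $v=\lambda+O(\delta)$ by \eqref{E:value}. Steps 2 and 3 also give $\limsup_TJ^k_T(X^i)/T\le\lambda+O(\delta)$ for every $i$. Lemma \ref{L:close} shows that $d(\Lambda_N)\to0$.
\end{proof}

\end{document}
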